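# Degenerate Saddle Points of Every Finite Type for a Fixed Semilinear Equation on Varying Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which degenerate critical points of finite multiplicity occur among the positive solutions of $-\Delta u=f(u)$ with zero boundary values, when $f$ is fixed and only the domain in $\mathbb R^N$, $N\ge2$, varies. We assume that $f$ is smooth and nonnegative on $[0,\infty)$. If $f(t)/t$ is nonincreasing, every positive solution has Morse index zero and nullity at most one. We prove that for every other such $f$, the nullity and any finite Taylor expansion of the reduced energy, from degree three on, can be prescribed arbitrarily. The domain can be a ball with finitely many spherical holes or, if $N\ge3$, diffeomorphic to a ball. The Morse index is not prescribed. In particular, the planar equation $-\Delta u=u^3$ has positive solutions that are monkey saddles with any number $d\ge3$ of valleys, and positive solutions with torsion in their critical groups. The monkey saddles have no local min-orthogonal characterization by a nondegenerate selection with finite-dimensional support.

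**Keywords.** Degenerate saddle point, Monkey saddle, Reduced energy, Critical groups, Perforated domain, Min-orthogonal method

**AMS(MOS) subject classifications.** 58E05, 35J61, 58K40, 35B27

**Abbreviated title.** Saddle Points of Every Finite Type

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded smooth domain and let $f\in C^\infty([0,\infty))$. The classical solutions of
$$-\Delta u=f(u),\quad u>0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$
are critical points of the energy
$$J(u)=\int_\Omega\Big(\frac12|\nabla u|^2-F(u)\Big),\qquad F(t)=\int_0^tf .$$
To study a given solution $u$, we extend $f$ smoothly to $\mathbb R$ and cut it off away from the range of $u$. Then $J$ is $C^2$ on $H=H_0^1(\Omega)$. The *Morse index* $\mathrm{MI}(u)$ is the number of negative eigenvalues of $-\Delta-f'(u)$, and the *nullity* $k$ is the dimension of its kernel $H^0$.

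If $k=0$, the Morse index determines the local shape of $J$. If $k>0$, choose $\chi_1,\dots,\chi_k\in L^\infty(\Omega)$ such that $v\mapsto(\int\chi_iv)_i$ maps $H^0$ onto $\mathbb R^k$. For small $x\in\mathbb R^k$ there is a unique $u_x\in H\cap L^\infty$ near $u$ with
$$\int_\Omega\chi_i(u_x-u)=x_i,\qquad -\Delta u_x-f(u_x)\in\operatorname{span}\{\chi_1,\dots,\chi_k\}. \tag{1.2}$$
We call $\varphi(x)=J(u_x)-J(u)$ a *reduced energy* of $u$. It is smooth and $\varphi(x)=O(|x|^3)$. By the splitting lemma [4], $J-J(u)$ is, in suitable local coordinates, the sum of $\varphi$ and a nondegenerate quadratic form.

Li and Zhou [12] characterized saddle points as solutions of a local minimax problem. Zhou [17] replaced the inner maximization by an orthogonality condition, partly in order to include degenerate points such as the monkey saddle $\operatorname{Re}(x_1+ix_2)^3$. The non-minimax examples in [17] are functions of two variables. For elliptic problems, that paper reports that the matrix $Q''$ governing the inner problem was invertible at all the computed solutions. This leaves two questions.

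(1) Do monkey saddles occur in (1.1) for a standard nonlinearity such as $u^3$? Which other degenerate points must a local theory cover?

(2) Can every solution be characterized by the min-orthogonal principle with invertible $Q''$, if the support is well chosen?

Nondegeneracy is generic in problems of this kind [14], and the shape of the domain can force many positive solutions [9]. Arbitrary local behavior has been obtained by *choosing the equation*. Poláčik [13] realized arbitrary finite jets of vector fields in scalar parabolic equations whose nonlinearities depend on the position, $u$ and $\nabla u$. Dancer and Poláčik [10] obtained realization theorems without dependence on the position, by choosing both the domain and a nonlinearity $f(u,\nabla u)$. We show that in the variational problem (1.1) the domain alone is enough.

**Theorem 1.1.** *Let $N\ge2$ and assume that*
$$f\in C^\infty([0,\infty)),\qquad f\ge0,\qquad f(t)/t\ \text{ is not nonincreasing on }(0,\infty). \tag{1.3}$$
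*Let $k\ge1$ and $d\ge3$. Every bounded smooth domain $D\subset\mathbb R^N$ that contains a sufficiently large ball, depending on $N,f,k,d$, contains finitely many points $a_i$ with the following property.*

*For every polynomial $P$ on $\mathbb R^k$ whose terms have degrees between $3$ and $d$, there are disjoint closed balls $E_i\subset D$ centered at the $a_i$ such that (1.1) on $\Omega=D\setminus\bigcup_iE_i$ has a solution with nullity $k$ and with a reduced energy*
$$\varphi(x)=P(x)+O(|x|^{d+1}). \tag{1.4}$$
*If $N\ge3$, such a solution also exists on a smooth domain diffeomorphic to a ball.*

No growth condition is needed. The theorem covers $f(t)=e^t$, and $f(t)=t^p$ for every integer $p\ge2$. For the powers, scaling removes the restriction on the size of $D$.

A critical point has *finite multiplicity* if the partial derivatives of the function generate an ideal of finite codimension in the ring of smooth germs. By Tougeron's theorem [2, §6], such a germ is determined, up to a smooth change of variables, by a Taylor polynomial of sufficiently high degree. Hence we have

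**Corollary 1.1.** *Assume (1.3) and $N\ge2$. Up to a smooth change of variables, every smooth germ with vanishing $2$-jet and finite multiplicity is a reduced energy of a solution of (1.1) on some bounded smooth domain in $\mathbb R^N$.* ∎

The last condition in (1.3) is necessary. Suppose that $f(t)/t$ is nonincreasing, as in the sublinear theory of Brezis and Oswald [3]. For a solution $u$ and $v\in C_c^\infty(\Omega)$,
$$\int_\Omega\big(|\nabla v|^2-f'(u)v^2\big)=\int_\Omega u^2\Big|\nabla\frac vu\Big|^2+\int_\Omega\Big(\frac{f(u)}u-f'(u)\Big)v^2\ge0 .$$
Thus $\mathrm{MI}(u)=0$, and $k\le1$ because the first eigenvalue is simple.

The proof of Theorem 1.1 assembles every singularity from copies of the simplest one, the fold $z^3$. Section 2 shows that folds coupled along the edges of a square grid generate all finite jets. Section 3 constructs one fold for the equation with an added positive potential. Section 4 couples copies of it through weakly permeable walls, and then replaces the potential and the walls by holes. Section 5 treats critical groups and question (2).

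Several ideas come from earlier work. Transferring a transversal degeneracy from a graph to a differential operator is Colin de Verdière's method for linear spectral problems [6]. Stable kernels of large dimension on planar graphs appear in [7]; for grids see also [1]. Realization through quadratic vector fields is used by Vakulenko [15]. The approximation of a potential by holes is the homogenization effect of [5], in the form proved by Dal Maso and Malusa [8].

## 2 A Universal Family of Cubic Polynomials

Fix $k$ and $d$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^k$ of degree at most $d$ with no constant term.

**Definition 2.1.** *A smooth family of functions $W(\tau,z)$, with a finite-dimensional parameter $\tau$, is called* universal *if there are affine coordinates $z=(x,y)$, $x\in\mathbb R^k$, and a point $(\tau_0,0,y_0)$ such that*

*(a) $W_y=0$ and $W_{yy}$ is invertible at this point;*

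*(b) if $y(\tau,x)$ is the local solution of $W_y=0$, and $\Pi(\tau)\in\mathcal P$ consists of the terms of degrees $1,\dots,d$ in the Taylor expansion of $W(\tau,x,y(\tau,x))$ at $x=0$, then $\Pi(\tau_0)=0$ and $\Pi'(\tau_0)$ is onto.*

We use three elementary rules.

- Universality is preserved by affine changes of $z$, by multiplication with a positive constant, and by adding a nondegenerate quadratic form in new variables.
- A family that contains a universal smooth subfamily is universal.
- If $W_j\to W$ in $C^\infty_{\rm loc}$ and $W$ is universal, then $W_j$ is universal for large $j$, at a nearby point. This follows from the implicit function theorem, applied first in $y$ and then in $\tau$.

**Lemma 2.1.** *For some $n\ge2$, the family*
$$\sum_{i=1}^nX_i^3+\frac12X^TBX+\beta\cdot X,\qquad B=B^T,\quad\beta\in\mathbb R^n, \tag{2.1}$$
*is universal.*

**Proof.** Introduce a variable $w_\alpha$ for each multi-index with $1\le|\alpha|\le d$, and put $x_i=w_{e_i}$. For $|\alpha|\ge2$, introduce another variable $\pi_\alpha$ and choose $i(\alpha)$ with $\alpha_{i(\alpha)}\ge1$. Set
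$$W_1=\sum_\alpha\tau_\alpha w_\alpha+\sum_{|\alpha|\ge2}\pi_\alpha\big(w_\alpha-x_{i(\alpha)}w_{\alpha-e_{i(\alpha)}}\big),\qquad y=(w_\alpha,\pi_\alpha)_{|\alpha|\ge2}.$$
The quadratic part $\sum\pi_\alpha w_\alpha$ is nondegenerate in $y$. The equations $\partial_\pi W_1=0$ force $w_\alpha=x^\alpha$, so $\Pi(\tau)=\sum\tau_\alpha x^\alpha$. Thus $W_1$ is universal at the origin.

Write $\omega=(w,\pi)$. By polarization, the cubic part of $W_1$ is a sum $\sum_{i=1}^nl_i(\omega)^3$ of cubes of real linear forms. After adding cancelling pairs $l^3+(-l)^3$, we may assume that $l=(l_1,\dots,l_n)$ is injective.

For $\sigma>0$, use the coordinates $X=l(\omega)+\sigma Y$ on $\mathbb R^n$, where $Y\perp\operatorname{range}l$. Choose $B,\beta$ so that the terms of degrees one and two in (2.1) equal those of $W_1+|Y|^2$. As $\sigma\to0$, this subfamily converges to $W_1+|Y|^2$. The three rules give the claim. ∎

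In (2.1) every pair of variables is coupled, which cannot be arranged by contact between regions of the plane. We therefore pass to the grid with vertices $v=(i,j)$, $1\le i,j\le n$, and edges between nearest neighbors. Let $\mathcal S$ be the space of symmetric matrices indexed by the vertices whose off-diagonal entries vanish except on edges. Let $\mathcal S_-\subset\mathcal S$ be the open set where all edge entries are negative. Let $A_0\in\mathcal S_-$ have zero diagonal and edge entries $-1$.

**Lemma 2.2.** *The values $X_i=z(i,1)$, $1\le i\le n$, are coordinates on $\ker A_0$. Every quadratic form on $\ker A_0$ is the restriction of $z^TBz$ for some $B\in\mathcal S$.*

**Proof.** Let $g:\mathbb Z\to\mathbb R$ be even and of period $2n+2$, and put
$$\zeta(i,j)=g(i-j)-g(i+j),\qquad z(i,j)=(-1)^j\zeta(i,j).$$
Then $z$ vanishes when $i$ or $j$ equals $0$ or $n+1$, and its values at the four neighbors of any vertex sum to zero. So $z\in\ker A_0$. Its first row, $X_i=g(i+1)-g(i-1)$, is arbitrary because $g(0),\dots,g(n+1)$ are arbitrary. Conversely, the equation $A_0z=0$ determines all rows from the first. This proves the first assertion, and shows that every kernel element has the above form.

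Let $\mathcal Q$ be the space of restricted forms. For $0\le a<b\le n+1$ of equal parity, take the vertex $(i,j)=(\frac{a+b}2,\frac{b-a}2)$. There
$$\zeta(i,j)=g(a)-g(b)=-(X_{a+1}+X_{a+3}+\dots+X_{b-1}).$$
The squares of these sums belong to $\mathcal Q$. They span all products $X_cX_{c'}$ with $c,c'$ of equal parity.

At the same vertex,
$$\zeta(i+1,j)-\zeta(i,j+1)=X_a\quad(a\ge1),\qquad \zeta(i,j-1)-\zeta(i+1,j)=X_b\quad(b\le n).$$
Multiply these identities by $\zeta(i,j)$, recalling that $\zeta=0$ at neighbors outside the grid. We find that $X_c\,(g(c)-g(e))\in\mathcal Q$ whenever $1\le c\le n$, $0\le e\le n+1$ and $e\equiv c \pmod 2$. If $c'$ has the opposite parity to $c$, subtract the cases $e=c'\pm1$ to obtain $X_cX_{c'}\in\mathcal Q$. ∎

**Theorem 2.1.** *With $n$ as in Lemma 2.1, the family*
$$W(A,b;z)=\sum_vz_v^3+\frac12z^TAz+b\cdot z,\qquad A\in\mathcal S_-,\quad b\in\mathbb R^{n^2}, \tag{2.2}$$
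*is universal.*

**Proof.** Let $W^\rho$ be obtained from (2.2) by multiplying the cubes outside the first row by $\rho$. In $W^0$ substitute
$$A=A_0+\sigma^2B,\qquad b=\sigma^4\beta,\qquad z=\sigma^2X+\sigma^3Y,$$
where $X\in\ker A_0$ and $Y\perp\ker A_0$. As $\sigma\to0$,
$$\sigma^{-6}W^0\longrightarrow\sum_{i=1}^nX_i^3+\frac12X^TBX+\beta\cdot X+\frac12Y^TA_0Y .$$
The limit is universal by Lemmas 2.1 and 2.2. Hence $W^0$ is universal at a parameter with $A\in\mathcal S_-$, and so is $W^\rho$ for small $\rho>0$. Rescaling the variables outside the first row by $\rho^{1/3}$ turns $W^\rho$ into (2.2) and preserves $\mathcal S_-$. ∎

## 3 A Fold for the Equation with a Potential

From now on we assume (1.3) and extend $f$ smoothly to $\mathbb R$.

**Lemma 3.1.** *There are a ball $B_*$, a bounded radial function $V$ with $\inf V>0$, and a bounded radial function $u_*\in H_0^1(B_*)$, positive in $B_*$, such that*
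$$-\Delta u_*+Vu_*=f(u_*).$$
*Moreover, the Dirichlet kernel of $\mathcal L=-\Delta+V-f'(u_*)$ is spanned by one radial function $\psi$, and $\int f''(u_*)\psi^3\ne0$.*

**Proof.** The function $h(t)=tf'(t)-f(t)$ has $h(0)\le0$ and is positive somewhere. So there is $t_0>0$ with $h(t_0)>0$ and $h'(t_0)=t_0f''(t_0)>0$. Then $f'(t_0)>0$, and $f\ge0$ forces $f(t_0)>0$. Put
$$V_0=f(t_0)/t_0>0,\qquad\kappa^2=f'(t_0)-V_0>0,\qquad\nu=\tfrac N2-1 .$$

*Step 1: solutions that are constant on a large ball.* Choose $0<\delta<V_0$ so small that $\int_t^{t_0}(f(\sigma)-\delta\sigma)\,d\sigma>0$ for $0\le t<t_0$. By conservation of energy, the solution of
$$U''=\delta U-f(U),\qquad U(0)=t_0,\quad U'(0)=0$$
decreases to zero at a finite time $a$, with $U'(a)<0$.

For large $R$, let $u_R(r)=t_0$ for $r\le R$, and continue it as a $C^1$ function by
$$u_R''+\frac{N-1}r\,u_R'=\delta u_R-f(u_R).$$
Then $u_R(R+\cdot)\to U$ in $C^1$ on an interval slightly larger than $[0,a]$. The first zero $R+a_R$ of $u_R$ is continuous in $R$, and $a_R\to a$. So $u_R$ solves the required equation on the ball of radius $R+a_R$, with $V=V_0$ for $r<R$ and $V=\delta$ for $r>R$.

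*Step 2: a radial kernel element.* The regular radial solution of $\mathcal L\psi_R=0$ equals $(\kappa r)^{-\nu}J_\nu(\kappa r)$ for $r\le R$, where $J_\nu$ is the Bessel function. Its asymptotic expansion gives
$$R^{(N-1)/2}\big(\psi_R(R),\psi_R'(R)\big)=c\,\big(\cos(\kappa R-\vartheta),-\kappa\sin(\kappa R-\vartheta)\big)+o(1),\qquad c\ne0 .$$
The transfer matrix of the linear equation across $[R,R+a_R]$ converges to an invertible matrix. Therefore
$$R^{(N-1)/2}\psi_R(R+a_R)=c'\cos(\kappa R-\vartheta')+o(1),\qquad c'\ne0 .$$
Hence $\psi_R$ satisfies the Dirichlet condition for arbitrarily large values of $R$.

The shell $R<r<R+a_R$ contributes $O(R^{-(N-1)/2})$ to $\int f''(u_R)\psi_R^3$. This integral therefore converges to a positive multiple of $f''(t_0)\int_0^\infty J_\nu(t)^3t^{1-\nu}dt$. Sonine's formula [16, §13.46] gives
$$\int_0^\infty J_\nu(t)^3t^{1-\nu}\,dt=\frac{2^{\nu-1}(\sqrt3/4)^{2\nu-1}}{\Gamma(\nu+\frac12)\Gamma(\frac12)}>0 .$$
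Fix a large $R$ for which $\psi_R$ is in the kernel and $\int f''(u_R)\psi_R^3\ne0$.

*Step 3: removing the rest of the kernel.* For small radial $\eta\in C_c^\infty(\{r<R\})$, replace $u_R$ by $u_R+\eta$, and replace $V$ on $\{r<R\}$ by
$$\frac{\Delta\eta+f(t_0+\eta)}{t_0+\eta}.$$
The equation and the positivity of $V$ are preserved. The first variation of the potential of $\mathcal L$ is $(\Delta\eta-\alpha\eta)/t_0$, where $\alpha=t_0f''(t_0)-\kappa^2$.

On spherical harmonics of degree $\ell$, the operator $\mathcal L$ reduces to a radial operator with simple eigenvalues. It is positive for all large $\ell$, uniformly for small $\eta$. For each of the finitely many degrees that have a zero eigenvalue, let $\sigma_\ell(\eta)$ be the continuation of that eigenvalue. Up to a nonzero factor,
$$\sigma_\ell'(0)\eta=\int\eta\,(\Delta-\alpha)(j_\ell^2),\qquad j_\ell(r)=r^{-\nu}J_{\nu+\ell}(\kappa r).$$

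Suppose that $\sigma_0'(0)$ and $\sigma_\ell'(0)$ are linearly dependent for some $\ell\ge1$. Then a combination $Y=c_0j_0^2+c_1j_\ell^2$ with $(c_0,c_1)\neq0$ solves $\Delta Y=\alpha Y$ for $r<R$, and on $\mathbb R^N$ by analyticity. We have $Y=O(r^{1-N})$. But a nonzero regular radial solution of this equation is constant, or grows, or oscillates with amplitude of order $r^{(1-N)/2}$. So $Y=0$. Evaluation at $r=0$ gives $c_0=0$, and then $c_1=0$, a contradiction.

Consequently there is a curve through $\eta=0$ on which $\sigma_0=0$ and all the other $\sigma_\ell$ have nonzero derivative. A point on this curve close to $0$, but different from it, has all the required properties. ∎

Normalize $\psi$ so that $\int\psi^2=1$ and $\int f''(u_*)\psi^3<0$.

## 4 From Coupled Folds to Domains

Take a cube concentric with $B_*$ that contains $\overline{B_*}$ in its interior. Arrange $n^2$ copies $C_v$ of it into a box $\mathcal B$ of shape $n\times n\times1\times\dots\times1$. Each edge $e$ of the grid corresponds to a common face $\Sigma_e$ of two cubes. We may assume that $\overline{\mathcal B}\subset D$; this is the size condition in Theorem 1.1.

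Let $\Omega_0$ be the union of the $n^2$ copies of $B_*$, each carrying the potential $V$. Let $u^0$ equal the copy of $u_*$ on each of them, and zero elsewhere in $D$. Let $\chi_v$ be the copy of $\psi$ in $C_v$, extended by zero, and put $\theta_v=\chi_vu^0$.

We use measures $\mu$ that are the sum of a bounded nonnegative volume density and bounded nonnegative surface densities on the $\Sigma_e$. For open $\Omega\subset D$, the *Green operator* $G[\Omega,\mu]$ sends $g\in L^2(D)$ to the function $u\in H_0^1(\Omega)$, extended by zero, that satisfies
$$\int\nabla u\cdot\nabla\phi+\int u\phi\,d\mu=\int g\phi\qquad\forall\phi\in H_0^1(\Omega).$$
These operators are compact, self-adjoint and positivity preserving. As quadratic forms, they increase with $\Omega$ and decrease with $\mu$. Fix $q>N$. Comparison with $G[D,0]$ gives
$$\|G[\Omega,\mu]g\|_\infty\le C_D\|g\|_q . \tag{4.1}$$

Put $m=d+4$ and $\bar q=(m+2)q$. Let $\mathcal G$ be the Banach space of bounded symmetric operators from $L^q(D)$ to $L^{\bar q}(D)$. For Green operators, *strong convergence on $L^2$, norm convergence on $L^2$ and convergence in $\mathcal G$ are equivalent*. The first implies the second by symmetry, the uniform bound from $L^2$ to $H_0^1(D)$, and Rellich's theorem. The second implies the third by interpolation with (4.1). The third implies the first by density.

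Let $G_0=G[\Omega_0,V]$ and $M=C_D(\|f(u^0)\|_q+1)$. By (4.1), $u^0\le M$. Multiply $f$ by a nonnegative smooth cutoff with compact support that equals one on $[-M-1,M+1]$. By Taylor's formula and Hölder's inequality, $u\mapsto f(u)$ is now a $C^m$ map from $L^{\bar q}$ to $L^q$.

For $z,s\in\mathbb R^{n^2}$ and $G\in\mathcal G$, consider the following system for $(u,\lambda)\in L^{\bar q}\times\mathbb R^{n^2}$:
$$u=Gg,\qquad g=f(u)-(s\cdot\theta)u+\lambda\cdot\chi,\qquad\int\chi_v(u-u^0)=z_v . \tag{4.2}$$

**Lemma 4.1.** *On a convex neighborhood $\mathcal U$ of $(0,0,G_0)$, the system (4.2) has a unique solution near $(u^0,0)$. This solution and*
$$\Phi(z,s,G)=\frac12\int gu-\int F(u)+\frac12\int(s\cdot\theta)u^2$$
*are $C^m$ functions of $(z,s,G)$ with bounded derivatives, and*
$$\Phi_z=\lambda,\qquad\Phi_s=\frac12\int\theta u^2,\qquad\Phi_G[\dot G]=-\frac12\int g\,\dot Gg . \tag{4.3}$$
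*If $s=0$ and $G=G[\Omega,0]$ for a smooth domain $\Omega$, then $\Phi=J(u)$. If in addition $\Phi_z=0$, then $u\le M$, the function $u$ solves (1.1), and $\partial_zu$ maps $\ker\Phi_{zz}$ isomorphically onto $H^0$.*

**Proof.** At the base point, the linearization of (4.2) in $(u,\lambda)$ is a compact perturbation of the identity. An element $(\dot u,\dot\lambda)$ of its kernel satisfies $\dot u\in H^1_0(\Omega_0)$, $\mathcal L\dot u=\dot\lambda\cdot\chi$ and $\int\chi_v\dot u=0$. Since the $\chi_v$ form a basis of $\ker\mathcal L$ on $\Omega_0$, we get $\dot\lambda=0$ and then $\dot u=0$. So the implicit function theorem applies.

For any variation, $\dot u=G\dot g+\dot Gg$. By symmetry of $G$, the variation of $\frac12\int gu$ is $\int g\dot u-\frac12\int g\dot Gg$. Together with (4.2), this gives (4.3).

Now let $s=0$ and $G=G[\Omega,0]$. Then $\int gu=\int|\nabla u|^2$, so $\Phi=J(u)$. Suppose also that $\lambda=0$. If $\mathcal U$ is small, (4.1) gives $|u|\le M$, so the cutoff has no effect.

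To prove positivity, choose $K$ with $f(t)\ge-Kt^-$ for all $t$, where $t^-=\max(-t,0)$. Then $u^-\le KGu^-$. With $E=\{u<0\}$ and operator norms on $L^2$,
$$\|u^-\|_2^2\le K\big(\|G-G_0\|+\|1_EG_01_E\|\big)\|u^-\|_2^2 .$$
As $\mathcal U$ shrinks, $|E\cap\Omega_0|\to0$, because $u^0>0$ on $\Omega_0$. Since $G_0$ is compact and supported on $\Omega_0$, the expression in parentheses tends to zero. So $u\ge0$ if $\mathcal U$ is small. Also $u\not\equiv0$. Elliptic regularity and the strong maximum principle show that $u$ solves (1.1).

Finally, $\dot u\in H^0$ exactly when $(\dot u,0)$ solves the linearization of (4.2) with $\dot z=\int\chi\dot u$. By unique solvability, this means that $\dot u=(\partial_zu)\dot z$ and $\Phi_{zz}\dot z=0$. ∎

For $\Lambda>0$, let $V^\Lambda$ equal $V$ on $\Omega_0$ and $\Lambda$ elsewhere in $\mathcal B$. Put $G_1=G[\bigcup_vC_v,V^\Lambda]$, where the cubes are open. Then $G_1\to G_0$ as $\Lambda\to\infty$, by monotone convergence of forms. For $G=G_1$, the system (4.2) splits into identical systems on the cubes, so
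$$\Phi(z,s,G_1)=\sum_v\phi^\Lambda(z_v,s_v). \tag{4.4}$$
The same holds for $G_0$, with a function $\phi^\infty$. Differentiating (4.2) and using (4.3), we find at $(0,0)$ that
$$\phi^\infty_z=\phi^\infty_{zz}=0,\qquad\phi^\infty_{zzz}=-\int f''(u_*)\psi^3>0,\qquad\phi^\infty_{zs}=\int u_*^2\psi^2>0 .$$
Thus $(\phi^\infty_z,\phi^\infty_{zz})$ has an invertible Jacobian in $(z,s)$. For large $\Lambda$ there is therefore a point $(\bar z,\bar s)$, tending to $(0,0)$ as $\Lambda\to\infty$, at which
$$\phi^\Lambda_z=\phi^\Lambda_{zz}=0,\qquad\phi^\Lambda_{zzz}=6\gamma>0,\qquad\phi^\Lambda_{zs}>0 . \tag{4.5}$$
We also write $\bar z,\bar s$ for the vectors with these constant entries. Fix $\Lambda$ so large that $\inf(V^\Lambda+\bar s\cdot\theta)>0$, and that $\mathcal U$ contains both $(\bar z,\bar s,G_1)$ and $(\bar z,0,G[\bigcup_vC_v,V^\Lambda+\bar s\cdot\theta])$.

Next we make the common faces permeable. For weights $w_e>0$ and $\varepsilon>0$, let
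$$G_{\varepsilon,w}=G\Big[\mathcal B,\ V^\Lambda+\sum_e\frac{1}{\varepsilon w_e}\,dS|_{\Sigma_e}\Big].$$
For $g\in L^q$, odd reflection and $W^{2,q}$ estimates show that $G_1g$ is $C^1$ on each closed cube, with norm at most $C\|g\|_q$. Let $j_e(g)$ be the sum of its two inward normal derivatives on $\Sigma_e$.

**Lemma 4.2.** *Uniformly for $w$ in a compact set of positive weights, $\|G_{\varepsilon,w}-G_1\|_{\mathcal G}\le C\varepsilon$ and, for each $g\in L^q$,*
$$\lim_{\varepsilon\to0}\frac1\varepsilon\int g\,(G_{\varepsilon,w}-G_1)g=\sum_ew_e\int_{\Sigma_e}j_e(g)^2 .$$

**Proof.** Regard $j$ and $w$ as functions on $\Sigma=\bigcup\Sigma_e$. Put $u=G_1g$, $h=G_{\varepsilon,w}g-u$ and $a(h,\phi)=\int(\nabla h\cdot\nabla\phi+V^\Lambda h\phi)$. For $\phi\in H_0^1(\mathcal B)$, integration by parts on each cube gives $a(u,\phi)=\int g\phi-\int_\Sigma j\phi$. Since $u=0$ on $\Sigma$,
$$a(h,\phi)+\int_\Sigma\frac{h\phi}{\varepsilon w}=\int_\Sigma j\phi . \tag{4.6}$$
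Testing with $(\pm h-\varepsilon\|wj\|_\infty)^+$ gives $|h|\le\varepsilon\|wj\|_\infty$. This proves the first assertion.

Testing (4.6) with $u$ gives $a(h,u)=0$. Hence
$$\int gh=\int_\Sigma jh=\max_{\phi\in H_0^1(\mathcal B)}\Big(2\int_\Sigma j\phi-\int_\Sigma\frac{\phi^2}{\varepsilon w}-a(\phi,\phi)\Big).$$
The maximum is at most $\varepsilon\int_\Sigma wj^2$. For the matching lower bound take $\phi=\varepsilon\phi_1$, where the trace of $\phi_1$ approximates $wj$ in $L^2(\Sigma)$. For a given accuracy, finitely many functions $\phi_1$ serve a compact set of weights. ∎

Let $T$ be a compact parameter set. Call a family of measures $\mu_\tau$, $\tau\in T$, on $\mathcal B$ *admissible* if its volume and surface densities have positive lower bounds and are continuous in $\tau$ in the supremum norm.

**Lemma 4.3.** *Let $T$ be a compact set of parameters $\tau=(A,b)$ of (2.2). For small $\varepsilon>0$ there are an admissible family $\mu_\tau$ and points $z_\tau$, continuous in $\tau$, such that, with $G_\tau=G[\mathcal B,\mu_\tau]$,*
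$$\frac{\Phi(z_\tau+\varepsilon Z,0,G_\tau)-\Phi(z_\tau,0,G_\tau)}{\gamma\varepsilon^3}\longrightarrow W(\tau;Z)\qquad(\varepsilon\to0). \tag{4.7}$$
*The convergence is in $C^m$ on bounded sets of $Z$, uniformly in $\tau$.*

**Proof.** By Lemmas 4.1 and 4.2, the functions
$$\varepsilon^{-1}\big(\Phi(z,s,G_{\varepsilon,w})-\Phi(z,s,G_1)\big)$$
are bounded in $C^{m-1}$ near $(\bar z,\bar s)$. They converge pointwise, and hence in $C^2$, to
$$-\frac12\sum_ew_e\int_{\Sigma_e}j_e\big(g(z,s,G_1)\big)^2 . \tag{4.8}$$
The convergence is locally uniform in $w$.

For the edge $e=vv'$, the function $j_e$ is the sum of a term depending on $(z_v,s_v)$ and a term depending on $(z_{v'},s_{v'})$. Let $\psi_v=\partial u/\partial z_v$ at $(\bar z,\bar s,G_1)$. By (4.5) it solves the linearized Dirichlet problem on $C_v$, and $\int\chi_v\psi_v=1$. By uniqueness, the $\psi_v$ are translates of one function that has the symmetries of the cube. So
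$$c=\int_{\Sigma_e}\partial_{\rm in}\psi_v\,\partial_{\rm in}\psi_{v'}=\int_{\Sigma_e}(\partial_{\rm in}\psi_v)^2$$
is independent of $e$. Moreover $c>0$, since otherwise extending $\psi_v$ by zero across $\Sigma_e$ would contradict unique continuation. The mixed derivative of (4.8) in $z_v,z_{v'}$ at $(\bar z,\bar s)$ is therefore $-cw_e$ if $vv'=e$, and zero if $v\ne v'$ are not adjacent.

Choose $w_e=-\gamma A_{vv'}/c>0$. By (4.5) and the implicit function theorem, there are $(z_\tau,s_\tau)$, continuous in $\tau$ and tending uniformly to $(\bar z,\bar s)$, at which $\Phi(\cdot,\cdot,G_{\varepsilon,w})$ satisfies
$$\Phi_{z_v}=\gamma\varepsilon^2b_v,\qquad\Phi_{z_vz_v}=\gamma\varepsilon A_{vv}\qquad\text{for all }v .$$
The function (4.4) has no mixed derivatives in $z$, for any $s$. Hence $\Phi_{zz}=\gamma\varepsilon A+o(\varepsilon)$ at $(z_\tau,s_\tau)$. For bounded $Z$, the third $z$-derivatives at $z_\tau+\varepsilon Z$ converge to those of $\gamma\sum z_v^3$, and the derivatives of orders $4,\dots,m$ stay bounded. This proves (4.7) with $(s_\tau,G_{\varepsilon,w})$ in place of $(0,G_\tau)$.

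Finally let $\mu_\tau=V^\Lambda+s_\tau\cdot\theta+\sum_e(\varepsilon w_e)^{-1}dS|_{\Sigma_e}$. By our choice of $\Lambda$ and the resolvent identity, $(z_\tau+\varepsilon Z,0,G_\tau)\in\mathcal U$ for small $\varepsilon$. Uniqueness in Lemma 4.1 gives $\Phi(\cdot,s_\tau,G_{\varepsilon,w})=\Phi(\cdot,0,G_\tau)$. ∎

It remains to remove the measure. Partition $\mathbb R^N$ into half-open cubes of side $1/h$, $h\in\mathbb N$. For each cube $Q_i$ whose closure lies in $D$, let $B_i$ be its inscribed open ball. Let $E_i\subset B_i$ be the concentric closed ball with relative capacity $\operatorname{cap}(E_i,B_i)=\mu(Q_i)$. Put $D_h(\mu)=D\setminus\bigcup E_i$.

**Theorem 4.1.** *(Dal Maso and Malusa [8]) Let $\mu$ be a nonnegative Radon measure on $D$ that vanishes on sets of zero capacity. For each $g\in L^2(D)$, the functions $G[D_h(\mu),0]g$ converge in $L^2(D)$, as $h\to\infty$, to the solution of $-\Delta u+\mu u=g$ in $D$ with zero boundary values.* ∎

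**Lemma 4.4.** *Let $\mu_\tau$ be admissible and $\eta>0$. There are domains $\Omega_\tau$, obtained from $D$ by removing finitely many disjoint closed balls with fixed centers, such that $G[\Omega_\tau,0]$ is continuous in $\tau$ and*
$$\|G[\Omega_\tau,0]-G[\mathcal B,\mu_\tau]\|_{\mathcal G}<\eta\qquad\forall\tau\in T .$$
*If $N\ge3$ and $D$ is a ball, the $\Omega_\tau$ may instead be taken to be smooth domains diffeomorphic to a ball.*

**Proof.** Extend $\mu_\tau$ by a constant density $\Lambda'$ on $D\setminus\mathcal B$. As $\Lambda'\to\infty$, the operators $G[D,\mu_\tau]$ decrease to $G[\mathcal B,\mu_\tau]$. By Dini's theorem, applied to the $L^2$ operator norm of the difference, the convergence is uniform in $\tau$. Fix a large $\Lambda'$.

Let $\Omega_\tau=D_h(\mu_\tau)$. The radii of the holes are positive and continuous in $\tau$, so $G[\Omega_\tau,0]$ is continuous. Given $\tau_0$ and $t>1$, we have $t^{-1}\mu_{\tau_0}\le\mu_\tau\le t\mu_{\tau_0}$ for $\tau$ near $\tau_0$. The holes increase with the measure. Thus, for all $h$,
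$$G[D_h(t\mu_{\tau_0}),0]\le G[\Omega_\tau,0]\le G[D_h(t^{-1}\mu_{\tau_0}),0].$$
By Theorem 4.1, the outer operators converge in norm as $h\to\infty$. Their limits, and also $G[D,\mu_\tau]$, lie between $t^{-1}G[D,\mu_{\tau_0}]$ and $tG[D,\mu_{\tau_0}]$. Taking $t$ close to $1$ and using compactness of $T$ proves the first assertion for large $h$.

Now let $N\ge3$ and let $D$ be a ball. Fix $h$ and $\tau_0$, and join each hole of $\Omega_{\tau_0}$ to $\partial D$ by a smooth arc, with the arcs disjoint and transversal to the boundary. Remove shrinking tubular neighborhoods of the arcs and round the edges. This gives an increasing sequence of smooth domains $\Omega^j$, diffeomorphic to a ball, whose union is $\Omega_{\tau_0}$ minus the arcs.

Radial deformations around the holes give a continuous family of diffeomorphisms $\Theta_\tau$ of $\overline D$ with $\Theta_\tau(\Omega_{\tau_0})=\Omega_\tau$. Smooth arcs have zero capacity for $N\ge3$. So $G[\Theta_\tau(\Omega^j),0]$ increases to $G[\Omega_\tau,0]$, uniformly in $\tau$ by Dini's theorem. ∎

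**Proof of Theorem 1.1.** By Theorem 2.1, there are affine coordinates $Z=(x,y)$ and a compact disc $T$ of parameters of (2.2) which $\Pi$ maps diffeomorphically onto a closed ball of radius $2\rho$ about $0$ in $\mathcal P$.

Apply Lemma 4.3 with a small $\varepsilon$. With $\varepsilon$ fixed, apply Lemma 4.4 with a small $\eta$. Let $\widetilde W(\tau;Z)$ be the left side of (4.7) with $G[\Omega_\tau,0]$ in place of $G_\tau$. On any fixed bounded set of $Z$, it is continuous in $\tau$ in the $C^{m-1}$ norm, and as close to $W(\tau;\cdot)$ in that norm as we wish.

We can therefore eliminate $y$ from $\widetilde W$ as in Definition 2.1. This gives a continuous map $\widetilde\Pi:T\to\mathcal P$ with $|\widetilde\Pi-\Pi|<\rho$. By Brouwer's fixed point theorem, $\widetilde\Pi(T)$ contains the ball of radius $\rho$ about $0$. None of the choices so far depends on $P$.

Given $P$, choose $\sigma>0$ so small that $P(\sigma\,\cdot)$ lies in this ball, and choose $\tau$ with $\widetilde\Pi(\tau)=P(\sigma\,\cdot)$. Since $P$ has no linear terms, $x=0$ corresponds to a critical point of $\Phi(\cdot,0,G[\Omega_\tau,0])$. Since $P$ has no quadratic terms and $\widetilde W_{yy}$ is invertible, the kernel of the Hessian there projects isomorphically onto the $x$-space. By Lemma 4.1, the corresponding function $u$ solves (1.1) on $\Omega_\tau$ and has nullity $k$.

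Let $u_x$ be the solution of (4.2) that corresponds to $(x,y(\tau,x))$. The $x_i$ are affine functions of $z$, so $x_i=\int\chi_i'(u_x-u)$ for certain linear combinations $\chi_i'$ of the $\chi_v$. These functionals map $H^0$ onto $\mathbb R^k$. By (4.3), the equation $\widetilde W_y=0$ says that $\lambda\cdot\chi$ lies in the span of the $\chi_i'$. Thus $u_x$ satisfies (1.2), and
$$J(u_x)-J(u)=\gamma\varepsilon^3P(\sigma x)+O(|x|^{d+1}).$$
Apply this argument to $P/(\gamma\varepsilon^3)$ in place of $P$, and multiply the $\chi_i'$ by $\sigma$. This gives (1.4). The assertion for $N\ge3$ follows in the same way from the second part of Lemma 4.4. ∎

## 5 Critical Groups and the Matrix $Q''$

Let $C_j(J,u)$ denote the critical groups of an isolated critical point, with integer coefficients [4].

We also recall the setting of [17]. Let $L\subset H$ be a finite-dimensional subspace, the *support*, and let $u\notin L$ be a critical point. Let $v^*$ be the normalized projection of $u$ onto $L^\perp$, and let $Q''$ be the restriction of $J''(u)$ to $L\oplus\mathbb Rv^*$. Suppose that $Q''$ is invertible. Then, for each unit vector $v\in L^\perp$ near $v^*$, the restriction of $J$ to $L\oplus\mathbb Rv$ has a unique critical point $p(v)$ near $u$. We call $p$ a *nondegenerate* $L$-$\perp$ selection. The min-orthogonal method looks for local minimum points of $J(p(\cdot))$.

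**Theorem 5.1.** *Assume (1.3) and $N\ge2$. Let $P$ be a homogeneous polynomial of degree $d\ge3$ on $\mathbb R^k$ that takes a negative value and has $\nabla P(x)\ne0$ for $x\ne0$. Put $S_P=\{|x|=1,\ P(x)\le0\}$. Then the solution $u$ given by Theorem 1.1 is isolated, and*

*(a) $C_j(J,u)\cong\widetilde H_{j-\mathrm{MI}(u)-1}(S_P)$ for all $j$;*

*(b) for every finite-dimensional support $L$ with $u\notin L$, either $Q''$ is singular or $v^*$ is not a local minimum point of $J(p(\cdot))$.*

**Proof.** We have $|\nabla P(x)|\ge c|x|^{d-1}$ and $\nabla(\varphi-P)=O(|x|^d)$. So $0$ is the only critical point of $P+t(\varphi-P)$, $0\le t\le1$, in a fixed neighborhood. In particular $u$ is isolated. By homotopy invariance of critical groups [4], and since $\{P\le0\}$ is the cone over $S_P$,
$$C_j(\varphi,0)\cong C_j(P,0)\cong\widetilde H_{j-1}(S_P).$$
Give $H$ an equivalent inner product for which $H^0$ is orthogonal to $\{v:\int\chi_iv=0\ \forall i\}$. Then (1.2) is the usual orthogonal reduction. The shifting theorem of Gromoll and Meyer [11, 4] gives $C_j(J,u)\cong C_{j-\mathrm{MI}(u)}(\varphi,0)$, which proves (a).

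For (b), suppose that $Q''$ is invertible. Let $v_x$ be the normalized projection of $u_x$ onto $L^\perp$. By (1.2),
$$-\Delta u_x-f(u_x)=\sum_i\partial_i\varphi(x)\chi_i,$$
so $\|J'(u_x)\|=O(|x|^{d-1})$. Both $u_x$ and $p(v_x)$ lie in $L\oplus\mathbb Rv_x$ and tend to $u$. Near $u$, the Hessian of $J$ on this space is close to $Q''$, and the gradient on this space vanishes at $p(v_x)$. Hence
$$\|u_x-p(v_x)\|=O(|x|^{d-1}),\qquad J(u_x)-J(p(v_x))=O(|x|^{2d-2}).$$
Since $2d-2\ge d+1$, we obtain $J(p(v_x))-J(u)=P(x)+O(|x|^{d+1})$. This is negative for arbitrarily small $x$. ∎

**Example 5.1.** Let $N=2$, $f(u)=u^3$ and $P=\operatorname{Re}(x_1+ix_2)^d$, $d\ge3$. On the unit disc with finitely many suitable circular holes, $-\Delta u=u^3$ has an isolated positive solution whose reduced energy is a monkey saddle with $d$ valleys. The set $S_P$ consists of $d$ arcs. So the only nonzero critical group is $\mathbb Z^{d-1}$, and the Leray–Schauder index is $\pm(d-1)$. By part (b), the answer to question (2) is negative for this equation.

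**Example 5.2.** Embed a finite simplicial complex $X$ in an open hemisphere of $S^{k-1}$, with $k$ large. A smooth regular neighborhood of $X$, together with its antipodal image, can be written as $\{h\le0\}$, where $h$ is smooth and even and has $0$ as a regular value. Approximate $h$ in $C^1$ by an even polynomial, and make that polynomial homogeneous of degree at least four by inserting powers of $|x|^2$. The resulting $P$ satisfies the hypotheses of Theorem 5.1, and $S_P$ is homotopy equivalent to two disjoint copies of $X$.

Taking for $X$ a wedge of Moore spaces, we see that any finite list of finitely generated abelian groups occurs as direct summands of consecutive critical groups of an isolated positive solution. In particular, torsion of every order occurs.

**Remark 5.1.** Theorem 1.1 prescribes finite Taylor expansions only, and makes no claim about exact realization of germs of infinite multiplicity. It does not prescribe the Morse index or bound the number of holes. Smoothness of $f$ at $0$ is used in Lemma 4.1, so noninteger powers are not covered. In the plane our domains are multiply connected, and we leave open whether simply connected planar domains suffice.
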